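\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm2e}
\RestyleAlgo{ruled}
\usepackage[compress]{cite}

\newtheorem{Problem}{\bf Problem}
\newtheorem{Definition}{\bf Definition}
\newtheorem{Lemma}{\bf Lemma}
\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Remark}{\bf Remark}
\newtheorem{Proposition}{\bf Proposition}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\blacksquare$\par}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}

\title{\LARGE \bf Trading Coalition Size for Speed in Reach-Avoid Scenarios: A Sharp Threshold for Efficient Defense Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much extra speed replaces cooperation among defenders in multiplayer reach-avoid games. We consider single-integrator robots, a compact convex target in $\R^n$, arbitrary capture radii, and defenders at least $\gamma\geq1$ times as fast as the attackers. For every $k<n$, a coalition that wins against an attacker contains at most $k$ defenders that win by themselves once their speeds are multiplied by the root $\sigma_k>1$ of $(\sigma^2-1)(\gamma^2\sigma^2-1)=\frac{n-k}{k(n-1)}$. No smaller factor suffices. The factor $\sigma_1=\sqrt{1+1/\gamma^2}$ is also an exact computational threshold. With this factor, one projection per attacker and one bipartite matching stop at least as many attackers as the best allocation of disjoint coalitions at the original speeds. They also stop as many as any strategy at the original speeds can guarantee if each defender captures at most once. With any smaller factor, it is NP-hard to come within a fixed ratio $1-\varepsilon$ of the best original allocation, already for heterogeneous defenders and a square target in the plane. In 3D, attaining that optimum exactly remains NP-hard when each team consists of identical robots.
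\end{abstract}

\begin{IEEEkeywords}
Multirobot systems, reach-avoid games, task allocation, speed augmentation, computational complexity.
\end{IEEEkeywords}

\section{Introduction}

A team of robots that guards a region can be improved by coordinating it better or by making it faster. Coordination is paid for in computation, since the team has to find out which groups of defenders can stop which attackers and then divide itself among them. Speed is paid for in hardware. A designer who can choose between the two needs to know their exchange rate.

This paper computes that rate for multiplayer reach-avoid games in convex environments, as formulated by Liu et al. \cite{liu}. In their framework, a convex program decides whether a coalition of defenders wins against one attacker, and an integer linear program (ILP) allocates disjoint winning coalitions to as many attackers as possible. They show that an irreducible coalition in $\R^n$ has at most $n$ members, and they measure the cost of allocation by the \textit{check number}, the number of convex programs solved. Their hierarchical heuristic lowers this number by giving up some optimality.

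We keep the optimal number of stopped attackers and give up speed instead. \textit{By what factor must the defenders be accelerated so that coalitions of a prescribed size, or a polynomial-time algorithm, do as well as the exact ILP did?} One might expect the answer to depend on the target, since a single defender must then watch a boundary that several used to share. In fact there is a sharp bound that is independent of the size and shape of the target. For robots of equal speed, a factor of $\sqrt2$ makes coalitions unnecessary in every dimension, whereas any smaller factor leaves allocation NP-hard.

\subsection{Related Work}

Deciding a game by the set of points that the attacker can reach safely goes back to Isaacs \cite{isaacs}. For flat targets, this method shows that two defenders suffice against one attacker in 2D \cite{yan19} and three in 3D \cite{yan22}. The bound $n$ for convex targets is due to Liu et al. \cite{liu}. Zhao and Ji \cite{zhao} recently derived such bounds from Helly's theorem and showed that no speed ratio lowers them. These results compare a coalition with its subsets at the same speeds. To our knowledge, the speed that a smaller subset needs has not been determined.

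On the allocation side, Chen et al. \cite{chen} combine one-on-one outcomes by bipartite matching, which may miss every attacker that larger coalitions can stop. Yan et al. \cite{yan22} prove NP-hardness of an abstract constrained matching problem that contains coalition allocation, and give a constant-factor approximation. Zhao and Ji \cite{zhao} use set packing to guarantee nearly $3/4$ of the ILP optimum in 2D and nearly $3/5$ in 3D. For defenders confined to a perimeter, Shishika et al. \cite{shishika} bound the number of captures by counting the defenders able to intercept a fixed attack. They also show that implicit assignments can outperform disjoint coalitions. We adapt both ideas in Section \ref{sec:multi}.

Comparing a faster system with the optimum of a slower one is the speed augmentation paradigm of Kalyanasundaram and Pruhs \cite{kp} in scheduling. Our reduction of coalitions uses Maurey's idea of replacing a convex combination by a random sparse one \cite{pisier}. The constant $\frac{n-k}{k(n-1)}$ and its extremal regular simplex occur in the Helly theorem without dimension of Adiprasito et al. \cite[Theorem 5.1]{abmt}. See also the sharp approximate Carath\'eodory theorem of Tinarrage \cite{tinarrage}.

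\subsection{Contributions}

For compact convex targets and speed ratios at least $\gamma\geq1$, we obtain three results.
\begin{enumerate}
\item We find the smallest speed factor $\sigma_k$ with which every winning coalition can be reduced to $k$ members, for all $1\leq k<n$. Speeds and capture radii may differ between defenders (Theorem \ref{thm:size}).
\item With the factor $\sigma_1$, an algorithm of check number zero does at least as well as the exact ILP at the original speeds. It also matches the guarantee of every strategy at those speeds that uses each defender for at most one capture (Theorem \ref{thm:match}). For the latter comparison, no smaller factor suffices even for the exact ILP (Proposition \ref{prop:dynamic}).
\item With any factor below $\sigma_1$, recovering the original ILP optimum is NP-hard, even up to a fixed ratio $1-\varepsilon$, in every dimension $n\geq2$ (Theorem \ref{thm:hard}). For $n\geq3$, exact recovery is hard even for homogeneous teams (Proposition \ref{prop:identical}).
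\end{enumerate}

\subsection{Organization and Notation}

Section \ref{sec:form} states the problem. Section \ref{sec:single} treats one attacker, and Section \ref{sec:multi} treats allocation. Propositions are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and $\E$ for expectation. A probability vector has nonnegative entries that sum to one, and its support is the set of indices of its nonzero entries. The last coordinate of a point is called its height.

\section{Problem Formulation}\label{sec:form}

Let $n\geq2$, and let the target $\G$ and the domain $\D$ be nonempty compact convex sets with $\G\subset\D\subset\R^n$. There are $N$ defenders and $M$ attackers, which move in $\D$ as single integrators. Defender $i$ has position $p_i$, maximum speed $v_i$ and capture radius $r_i>0$. Attacker $j$ has position $a_j$ and maximum speed $w_j>0$. It is captured when $\|a_j-p_i\|<r_i$ for some $i$. Initially all attackers are \textit{active}, that is, neither captured nor in $\G$. We fix a constant $\gamma$ and assume
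\begin{equation}\label{eq:ratio}
\gamma_{ij}=v_i/w_j\geq\gamma\geq1\quad\text{for all }i,j.
\end{equation}

A \textit{coalition} $\C$ is a set of defenders. It \textit{wins} against attacker $j$ if it can keep that attacker out of $\G$ whatever the attacker does. By \cite[Proposition 1, Lemma 1 and Theorem 1]{liu}, this is the case if and only if the safe-reachable set
\begin{equation*}
\{q\in\D\mid \|q-p_i\|\geq r_i+\gamma_{ij}\|q-a_j\|,\ \forall i\in\C\}
\end{equation*}
is disjoint from $\G$. The members then win by steering toward the point of this set closest to $\G$. Multiplying the defenders' speeds by $\sigma\geq1$ leads to the following notion.

\begin{Definition}[$\sigma$-Feasibility]
Defender $i$ \textit{$\sigma$-covers} a point $q$ against attacker $j$ if
\begin{equation*}
\|q-p_i\|<r_i+\sigma\gamma_{ij}\|q-a_j\|.
\end{equation*}
A coalition is \textit{$\sigma$-feasible} for $j$ if each point of $\G$ is $\sigma$-covered by one of its members. We omit $\sigma$ when it equals one.
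\end{Definition}

A \textit{$\sigma$-allocation} assigns pairwise disjoint $\sigma$-feasible coalitions to some of the attackers, which are said to be \textit{served}. The accelerated team can keep all served attackers out of $\G$. Let $\Gamma(\sigma)$ be the largest number of attackers served by a $\sigma$-allocation, and let $\Gamma_k(\sigma)$ be the same maximum over coalitions with at most $k$ members. Thus $\Gamma(1)$ is the optimal value of the ILP in \cite{liu}, and $\Gamma_n(1)=\Gamma(1)$ by \cite[Proposition 5]{liu}.

\begin{Problem}[Speed in Place of Cooperation]\label{pb}
Over all instances satisfying \eqref{eq:ratio}, find the smallest factor $\sigma$ such that
\begin{enumerate}
\item $\Gamma_k(\sigma)\geq\Gamma(1)$ always holds, for a given $k<n$;
\item a $\sigma$-allocation that serves at least $\Gamma(1)$ attackers can be computed in polynomial time.
\end{enumerate}
\end{Problem}

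In statements about running time, $\gamma$ and the data are rational, and $\D$ and $\G$ are polytopes given by linear inequalities.

\section{Coalition Reduction Against a Single Attacker}\label{sec:single}

In this section, we solve the first part of Problem \ref{pb}. We express feasibility as one inequality for a weighted average of quadratic functions, which removes the differences in speeds and radii. We then concentrate the weights on $k$ defenders and compute the speed that restores the inequality. The attacker is fixed, and its index is dropped.

\subsection{Quadratic Certificate}

Define
\begin{equation*}
\tau_i(q)=\max\{\|q-p_i\|-r_i,0\}/\gamma_i.
\end{equation*}
Since $a\notin\G$, defender $i$ $\sigma$-covers $q\in\G$ if and only if $\tau_i(q)<\sigma\|q-a\|$.

\begin{Proposition}[Quadratic Certificate]\label{prop:cert}
If $\C$ is feasible, there exist a probability vector $\lambda$ on $\C$ and functions $Q_i$, each the sum of $\|q\|^2$ and an affine function, such that
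\begin{align}
Q_i(q)&\geq\gamma^2\tau_i(q)^2,&&\forall q\in\R^n,\ i\in\C,\label{eq:major}\\
\sum_{i\in\C}\lambda_iQ_i(q)&<\gamma^2\|q-a\|^2,&&\forall q\in\G.\label{eq:cert}
\end{align}
\end{Proposition}

\begin{Proof}
See Appendix \ref{app:cert}.
\end{Proof}

To reduce the support of $\lambda$, we use an estimate of approximate Carath\'eodory type in the spirit of \cite{pisier,abmt,tinarrage}. It serves only as a tool, and we prove it in the form that we need. For $1\leq k<n$, let
\begin{equation*}
\rho_k=\sqrt{\frac{n-k}{k(n-1)}}.
\end{equation*}

\begin{Proposition}[Sparse Averaging]\label{prop:sparse}
Given finitely many points $b_i\in\R^{n-1}$ and a probability vector $\lambda$, write
\begin{equation*}
m(\lambda)=\sum_i\lambda_ib_i,\quad V(\lambda)=\sum_i\lambda_i\|b_i\|^2-\|m(\lambda)\|^2.
\end{equation*}
There is a random probability vector $\Lambda$, taking finitely many values that each have at most $k$ nonzero entries, such that $\E\Lambda=\lambda$ and
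\begin{equation*}
\E\|m(\Lambda)\|^2\leq\|m(\lambda)\|^2+\rho_k^2V(\lambda).
\end{equation*}
\end{Proposition}

\begin{Proof}
See Appendix \ref{app:sparse}.
\end{Proof}

\subsection{Speed-Size Tradeoff}

Let $\sigma_k$ be the unique number greater than one that satisfies
\begin{equation}\label{eq:sigma}
(\sigma_k^2-1)(\gamma^2\sigma_k^2-1)=\rho_k^2.
\end{equation}
Since $\rho_1=1$, we have $\sigma_1=\sqrt{1+1/\gamma^2}$ in every dimension.

\begin{Theorem}[Sharp Speed-Size Tradeoff]\label{thm:size}
Let $1\leq k<n$ and assume \eqref{eq:ratio}.
\begin{enumerate}
\item Every feasible coalition contains a $\sigma_k$-feasible coalition of at most $k$ members. Consequently, $\Gamma_k(\sigma_k)\geq\Gamma(1)$.
\item For each $\sigma\in[1,\sigma_k)$, there is an instance with a box target, one attacker and $n$ identical defenders of speed ratio $\gamma$ in which $\Gamma(1)=1$ and $\Gamma_k(\sigma)=0$.
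\end{enumerate}
\end{Theorem}

\begin{Proof}
Put $\alpha=\gamma^2\sigma_k^2-1$. Then $\alpha>\gamma^2-1\geq0$, and \eqref{eq:sigma} reads $\rho_k^2+\alpha=\alpha\sigma_k^2$.

1) Take $\lambda$ and $Q_i$ from Proposition \ref{prop:cert}. The set
\begin{equation*}
\K=\Big\{q\in\R^n\ \Big|\ \gamma^2\|q-a\|^2\leq\sum_i\lambda_iQ_i(q)\Big\}
\end{equation*}
is closed, and it is convex because $\gamma\geq1$. It contains $a$ by \eqref{eq:major} and misses the compact set $\G$ by \eqref{eq:cert}. Hence a hyperplane $\HH$ strictly separates $\K$ from $\G$. Choose orthonormal coordinates in which $\HH=\R^{n-1}\times\{0\}$ and $a=(0,h)$ with $h>0$. On $\HH$ we can write
\begin{equation*}
Q_i(u,0)=\|u\|^2-2b_i^Tu+c_i,
\end{equation*}
where $c_i\geq\|b_i\|^2$ because $Q_i\geq0$. Let $m=m(\lambda)$ and $c=\sum_i\lambda_ic_i$, so that $V(\lambda)\leq c$. Since $\K$ misses $\HH$,
\begin{equation*}
(\gamma^2-1)\|u\|^2+2m^Tu+\gamma^2h^2-c>0,\quad\forall u\in\R^{n-1}.
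\end{equation*}
It follows that
\begin{equation}\label{eq:disc}
c<\gamma^2h^2,\qquad\|m\|^2\leq(\gamma^2-1)(\gamma^2h^2-c).
\end{equation}
This includes the case $\gamma=1$, in which $m$ must vanish.

Let $\Lambda$ be given by Proposition \ref{prop:sparse}. By \eqref{eq:disc},
\begin{equation*}
\begin{split}
&\E\Big[\|m(\Lambda)\|^2+\alpha\sum_i\Lambda_ic_i\Big]\\
&\quad\leq(\gamma^2-1)(\gamma^2h^2-c)+(\rho_k^2+\alpha)c\\
&\quad<(\rho_k^2+\alpha)\gamma^2h^2=\alpha\sigma_k^2\gamma^2h^2.
\end{split}
\end{equation*}
Some value $\lambda'$ of $\Lambda$ therefore satisfies $\|m'\|^2/\alpha+c'<\sigma_k^2\gamma^2h^2$, where $m'=m(\lambda')$ and $c'=\sum_i\lambda_i'c_i$. Consider the convex function
\begin{equation*}
F(q)=\sigma_k^2\gamma^2\|q-a\|^2-\sum_i\lambda_i'Q_i(q).
\end{equation*}
We have $F(a)\leq0$, whereas on $\HH$,
\begin{equation*}
\begin{split}
F(u,0)&=\alpha\|u\|^2+2m'^Tu+\sigma_k^2\gamma^2h^2-c'\\
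&\geq\sigma_k^2\gamma^2h^2-c'-\|m'\|^2/\alpha>0.
\end{split}
\end{equation*}
The segment from $a$ to any $q\in\G$ crosses $\HH$, so convexity gives $F(q)>0$. By \eqref{eq:major}, some $i$ in the support of $\lambda'$ has $\tau_i(q)<\sigma_k\|q-a\|$. This support is the required coalition. Reducing each coalition of an optimal allocation gives $\Gamma_k(\sigma_k)\geq\Gamma(1)$.

2) Let $a=(0,\ldots,0,1)$ and $\G=[-L,L]^{n-1}\times[-L,0]$ with $L=\gamma/\alpha$, and let $\D$ be a sufficiently large box. Let $f_1,\ldots,f_n$ be unit vectors of height zero that form a regular simplex, so that $\sum_if_i=0$ and $f_i^Tf_l=-1/(n-1)$ for $i\neq l$. Place defenders of radius $r$ at $p_i=(\theta+r)f_i$, where $0<\theta<\gamma$. The attacker is active. For $q\in\G$ we have $\|q-p_i\|-r\leq\|q-\theta f_i\|$ and
\begin{equation*}
\frac1n\sum_i\|q-\theta f_i\|^2=\|q\|^2+\theta^2<\gamma^2\|q-a\|^2.
\end{equation*}
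Thus the whole team is feasible.

Let $\C'$ have $k$ members, and let $f$ be the average of $f_i$ over $\C'$. Then $f_i^Tf=\|f\|^2=\rho_k^2$ for $i\in\C'$, and $q=-(\gamma/\alpha)f$ lies in $\G$. For each $i\in\C'$,
\begin{equation*}
\|q-\gamma f_i\|^2-\sigma_k^2\gamma^2\|q-a\|^2=\gamma^2\Big(\frac{\rho_k^2}{\alpha}+1-\sigma_k^2\Big)=0.
\end{equation*}
Since $\sigma<\sigma_k$, we obtain $\|q-p_i\|>r+\sigma\gamma\|q-a\|$ when $r$ and $\gamma-\theta$ are small enough. One choice of $r$ and $\theta$ works for all of the finitely many $\C'$. Hence no coalition of at most $k$ members is $\sigma$-feasible.
\end{Proof}

\begin{Remark}[Size of the Factors]
Table \ref{tab} lists the factors that arise in 2D and 3D. Equation \eqref{eq:sigma} also gives $\sigma_k^2\leq1+\rho_k\leq1+1/\sqrt{k}$. Any fixed gain in speed therefore bounds the necessary coalition size independently of the dimension.
\end{Remark}

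\begin{table}[t]
\caption{Sharp speed factors from \eqref{eq:sigma}, rounded.}\label{tab}
\centering
\begin{tabular}{lcccc}
\hline
Speed ratio $\gamma$ & 1 & 1.5 & 2 & 3\\
\hline
One defender, any $n\geq2$ & 1.414 & 1.202 & 1.118 & 1.054\\
Two defenders, $n=3$ & 1.225 & 1.075 & 1.037 & 1.015\\
\hline
\end{tabular}
\end{table}

\section{Accelerated Allocation for Multiple Attackers}\label{sec:multi}

In this section, we solve the second part of Problem \ref{pb}. With the factor $\sigma_1$, it is enough to inspect one target point for each attacker. Below this factor, some attackers still require two defenders, and we use such attackers to encode satisfiability.

\subsection{Nearest-Point Matching}

Let $g_j$ be the point of $\G$ nearest to $a_j$, which we call the \textit{foot} of attacker $j$, and let $h_j=\|a_j-g_j\|>0$. The foot is the destination of the straight-line attack used as a test in the simulations of \cite{liu}. Define the \textit{gap}
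\begin{equation*}
\Delta_{ij}=\|g_j-p_i\|-r_i.
\end{equation*}

\begin{Lemma}[Foot Test]\label{lem:foot}
If $\Delta_{ij}<\eta h_j$ with $\eta\geq0$, then
\begin{equation*}
\|q-p_i\|<r_i+\sqrt{1+\eta^2}\,\|q-a_j\|,\quad\forall q\in\G.
\end{equation*}
Moreover, if $\Delta_{ij}\leq0$, then $\{i\}$ is feasible for $j$.
\end{Lemma}

\begin{Proof}
Since $g_j$ is a projection onto a convex set,
\begin{equation}\label{eq:proj}
\|q-g_j\|^2+h_j^2\leq\|q-a_j\|^2,\quad\forall q\in\G.
\end{equation}
Also, $\|q-p_i\|-r_i\leq\|q-g_j\|+\Delta_{ij}$. The first claim follows by applying the Cauchy--Schwarz inequality to $\|q-g_j\|+\eta h_j$. The second follows from $\|q-g_j\|<\|q-a_j\|$.
\end{Proof}

\begin{algorithm}[t]
\caption{Nearest-Point Matching}\label{alg}
\KwData{Positions, radii and original speed ratios}
\KwResult{One-on-one assignment}
\ForAll{attackers $j$}{
$g_j\gets$ projection of $a_j$ onto $\G$\\
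$h_j\gets\|a_j-g_j\|$
}
$\mathcal{E}\gets\{(i,j)\mid\Delta_{ij}<\gamma_{ij}h_j\}$\\
\Return a maximum matching of the bipartite graph $\mathcal{E}$
\end{algorithm}

Algorithm \ref{alg} joins each attacker to the defenders that cover its foot at the original speeds. It requires $M$ projections, $NM$ comparisons and one bipartite matching \cite{hk}. It never checks a coalition, and it runs in polynomial time for polytope targets.

We compare the algorithm both with the ILP and with arbitrary defense strategies. For the second comparison, consider the \textit{single-capture game}, in which each capture uses up the one defender that makes it. Let $W$ be the largest number of attackers that the team can guarantee to keep out of $\G$ in this game, at the original speeds.

\begin{Theorem}[Matching at the Threshold]\label{thm:match}
Under \eqref{eq:ratio}, Algorithm \ref{alg} returns a $\sigma_1$-allocation. The number $\mu$ of attackers that it serves satisfies
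\begin{equation*}
\mu\geq\Gamma(1)\quad\text{and}\quad\mu\geq W.
\end{equation*}
\end{Theorem}

\begin{Proof}
For $(i,j)\in\mathcal{E}$, apply Lemma \ref{lem:foot} with $\eta=\gamma_{ij}$. Since $(1+\gamma_{ij}^2)^{1/2}\leq\sigma_1\gamma_{ij}$, the singleton $\{i\}$ is $\sigma_1$-feasible for $j$.

Every feasible coalition for $j$ has a member $i$ that covers $g_j$, which means that $(i,j)\in\mathcal{E}$. Selecting such a member from each coalition of an optimal allocation produces a matching of size $\Gamma(1)$.

Finally, let every attacker travel straight to its foot at full speed. If defender $i$ captures attacker $j$ at time $t\leq h_j/w_j$, the triangle inequality bounds their initial gap by
\begin{equation*}
\Delta_{ij}<v_it+(h_j-w_jt)\leq\gamma_{ij}h_j.
\end{equation*}
In the single-capture game, the captures thus form a matching in $\mathcal{E}$, and all other attackers reach $\G$. Hence $W\leq\mu$.
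\end{Proof}

\begin{Remark}[Repeated Captures]
The defenders of \cite{liu} may capture repeatedly, although the ILP counts each of them toward only one attacker. The inequality $\mu\geq\Gamma(1)$ applies to that model as it stands. The comparison with arbitrary strategies does need a limit on captures, since a defender whose capture region contains $\G$ could otherwise stop any number of attackers.
\end{Remark}

\subsection{Flanking Pairs}

For the rest of this section, fix $\sigma\in[1,\sigma_1)$. Since $\gamma+1/\gamma=\sigma_1\sqrt{\gamma^2+1}$, we can choose a rational $\theta$ with
\begin{equation}\label{eq:theta}
0<\theta<\gamma,\qquad\theta+1/\gamma\geq\sigma\sqrt{\gamma^2+1}.
\end{equation}
In all constructions below, $\G$ is a box and the attackers have unit speed. Each foot $g_j$ lies in a facet of $\G$, at distance at least $h_j$ from the relative boundary of that facet.

\begin{Definition}[Flanking and Remote Defenders]
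A \textit{flanking pair} for attacker $j$ consists of two defenders of speed $\gamma$ and radius $1$ located at $g_j\pm(1+\theta h_j)e$, where $e$ is a unit vector parallel to the facet. Defender $i$ is \textit{remote} from $j$ if $\Delta_{ij}\geq3\gamma_{ij}h_j$.
\end{Definition}

\begin{Lemma}[Persistent Cooperation]\label{lem:flank}
A flanking pair for $j$ is feasible for $j$. A coalition that consists of defenders remote from $j$ and at most one member of such a pair is not $\sigma$-feasible for $j$.
\end{Lemma}

\begin{Proof}
The points $g_j\pm\theta h_je$ lie in the closed capture balls of the pair. For $q\in\G$, their mean squared distance from $q$ is $\|q-g_j\|^2+\theta^2h_j^2$. This is less than $\gamma^2\|q-a_j\|^2$ by \eqref{eq:proj}, so one of the two defenders covers $q$.

For the second claim, orient $e$ so that the flanking member, if there is one, is at $p=g_j-(1+\theta h_j)e$. Take $q=g_j+(h_j/\gamma)e\in\G$, for which $\|q-a_j\|=\sigma_1h_j$. By \eqref{eq:theta},
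\begin{equation*}
\|q-p\|-1=(\theta+1/\gamma)h_j\geq\sigma\gamma\|q-a_j\|.
\end{equation*}
Since $\sigma\sigma_1\leq2$, a remote defender satisfies
\begin{equation*}
\|q-p_i\|-r_i\geq2\gamma_{ij}h_j\geq\sigma\gamma_{ij}\|q-a_j\|.
\end{equation*}
Thus no member $\sigma$-covers $q$.
\end{Proof}

A first consequence is that exact optimization over all coalitions cannot lower the factor needed to match $W$. The example is a version of the implicit assignment of \cite{shishika}.

\begin{Proposition}[Gap to the Single-Capture Game]\label{prop:dynamic}
For every $n\geq2$ and $\sigma\in[1,\sigma_1)$, there is an instance with all speed ratios equal to $\gamma$ in which $W=2$ and $\Gamma(\sigma)=1$.
\end{Proposition}

\begin{Proof}
See Appendix \ref{app:dynamic}.
\end{Proof}

\subsection{Hardness Below the Threshold}

Call a formula in conjunctive normal form \textit{regular} if every variable has exactly two positive occurrences and one negative occurrence. To such a formula we associate the following robots.
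\begin{itemize}
\item Variable $t$ has three attackers $A_t,B_t^+,B_t^-$ and two defenders $U_t^+,U_t^-$.
\item Clause $l$ has one attacker $C_l$.
\item Each occurrence of a variable in a clause has one defender, called a \textit{link}. It is attached to the attacker of that clause and to one attacker of that variable. The negative link of $t$ is attached to $A_t$, and its two positive links are attached to $B_t^+$ and $B_t^-$, respectively.
\end{itemize}

These connections can be realized for any formula, even in the plane and in a way that survives the increase in speed. A link is a large capture ball that touches the top of a cubic target and almost touches its bottom. Its radius and speed single out one clause attacker below the target.

\begin{Proposition}[Geometric Realization]\label{prop:real}
Fix $n\geq2$, a rational $\gamma\geq1$ and $\sigma\in[1,\sigma_1)$. Given a regular formula, one can construct in polynomial time an instance with the robots above that satisfies \eqref{eq:ratio}. Its domain and target are cubes, its attackers have unit speed, and feasibility coincides with $\sigma$-feasibility. A coalition is feasible
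\begin{enumerate}
\item for $A_t$ if and only if it contains the link attached to $A_t$ or both $U_t^+$ and $U_t^-$;
\item for $B_t^\pm$ if and only if it contains the link attached to $B_t^\pm$ or the defender $U_t^\pm$;
\item for $C_l$ if and only if it contains a link attached to $C_l$.
\end{enumerate}
\end{Proposition}

\begin{Proof}
See Appendix \ref{app:real}.
\end{Proof}

\begin{Theorem}[Hardness Below the Threshold]\label{thm:hard}
There is an absolute constant $\varepsilon>0$ with the following property. For every fixed $n\geq2$, rational $\gamma\geq1$ and $\sigma\in[1,\sigma_1)$, it is NP-hard to distinguish
\begin{equation*}
\Gamma(1)=M\quad\text{from}\quad\Gamma(\sigma)\leq(1-\varepsilon)M
\end{equation*}
among instances satisfying \eqref{eq:ratio}. This holds even if $\D$ and $\G$ are cubes and all attackers have the same speed.
\end{Theorem}

\begin{Proof}
We use the following result of Feige \cite{feige} on formulas with three literals in each clause and five occurrences of each variable. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

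Take such a formula with $s$ clauses. Replace the occurrences of each variable by five distinct copies, and add five clauses that form a cycle of implications among the copies. After negating some copies, we obtain a regular formula with $3s$ variables and $4s$ clauses. It is satisfiable if the original is. Conversely, suppose that an assignment violates $y$ of its clauses, and give each original variable the value of its first copy. An original clause can then fail only if its image fails or if it contains a variable whose cycle has a failed implication. Hence at most $5y$ original clauses fail.

Apply Proposition \ref{prop:real} to the regular formula, which gives $M=13s$ attackers. Suppose first that there is a satisfying assignment. If $t$ is true, serve $A_t$ by its link and $B_t^\pm$ by $U_t^\pm$. If $t$ is false, serve $A_t$ by $\{U_t^+,U_t^-\}$ and $B_t^\pm$ by their links. The links of all true literals remain free, so every clause attacker can be served. Thus $\Gamma(1)=M$.

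Now take a $\sigma$-allocation that leaves $u$ attackers unserved. Declare $t$ false exactly when its negative link is allocated to the clause attacker to which it is attached. Suppose that clause $l$ is violated although $C_l$ is served. Then $C_l$ holds a positive link of a false variable $t$. The attacker $A_t$ and one of $B_t^\pm$ are both without their links and need the same defender $U_t^\pm$, so one of them is unserved. Since $t$ has two positive occurrences, at most $2u$ clauses of the regular formula are violated in total. Some assignment therefore violates at most $10u$ original clauses. In the negative case of Feige's result, this gives $u\geq\varepsilon_0s/10$. We may take $\varepsilon=\varepsilon_0/130$.
\end{Proof}

Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm can therefore always find a $\sigma$-allocation that serves more than $(1-\varepsilon)\Gamma(1)$ attackers when $\Gamma(1)>0$. Together with Theorem \ref{thm:match}, this identifies $\sigma_1$ as the answer to the second part of Problem \ref{pb}.

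The links in Proposition \ref{prop:real} have exponentially different speeds. In three or more dimensions, the threshold for exact recovery does not depend on such differences.

\begin{Proposition}[Homogeneous Teams]\label{prop:identical}
For every fixed $n\geq3$, rational $\gamma\geq1$ and $\sigma\in[1,\sigma_1)$, it is NP-hard to distinguish $\Gamma(1)=M$ from $\Gamma(\sigma)<M$, even if $\D$ and $\G$ are cubes and $\gamma_{ij}=\gamma$ and $r_i=1$ for all $i,j$.
\end{Proposition}

\begin{Proof}
See Appendix \ref{app:identical}.
\end{Proof}

\section{Conclusion}

We determined the speed factor that compensates for a limit on coalition size in reach-avoid games with convex targets and defenders no slower than the attackers. The factor $\sqrt{1+1/\gamma^2}$ is the smallest one with which single defenders can always replace coalitions. It is also the smallest with which disjoint coalitions always match the guarantee of the single-capture game and, unless $\mathrm{P}=\mathrm{NP}$, the smallest with which the original ILP optimum can be recovered in polynomial time. These are worst-case statements, and a particular instance may need less speed. Our planar hardness proof uses heterogeneous defenders, so the computational threshold for homogeneous teams in the plane remains open.

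\appendix

\subsection{Proof of Proposition \ref{prop:cert}}\label{app:cert}

\begin{Proof}
The function $\gamma_i^2\tau_i^2$ is the squared distance to the closed capture ball of defender $i$. It is continuously differentiable, and
\begin{equation*}
\|q\|^2-\gamma_i^2\tau_i(q)^2=\max_{\|y-p_i\|\leq r_i}(2y^Tq-\|y\|^2)
\end{equation*}
is convex. Since $\gamma\leq\gamma_i$, the function $\psi_i(q)=\|q\|^2-\gamma^2\tau_i(q)^2$ is a convex combination of this function and $\|q\|^2$, so it is convex too. The same is true of $P(q)=\gamma^2\|q-a\|^2-\|q\|^2$, because $\gamma\geq1$.

Feasibility says that $\max_{i\in\C}(P+\psi_i)$ is positive on $\G$. Let it attain its minimum $\beta>0$ over $\G$ at $z$. The optimality condition for a maximum of differentiable convex functions gives a probability vector $\lambda$, supported on the indices with $P(z)+\psi_i(z)=\beta$, such that
\begin{equation}\label{eq:opt}
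\Big(\nabla P(z)+\sum_i\lambda_i\nabla\psi_i(z)\Big)^T(q-z)\geq0,\quad\forall q\in\G.
\end{equation}
Define
\begin{equation*}
Q_i(q)=\|q\|^2-\psi_i(z)-\nabla\psi_i(z)^T(q-z).
\end{equation*}
Convexity of $\psi_i$ yields \eqref{eq:major}. The function $\gamma^2\|q-a\|^2-\sum_i\lambda_iQ_i(q)$ is convex and equals $\beta$ at $z$, where its gradient is the vector in \eqref{eq:opt}. It is therefore at least $\beta$ on $\G$, which proves \eqref{eq:cert}.
\end{Proof}

\subsection{Proof of Proposition \ref{prop:sparse}}\label{app:sparse}

\begin{Proof}
Whenever $\E\Lambda=\lambda$, we have
\begin{equation}\label{eq:var}
\begin{split}
V(\lambda)-\E V(\Lambda)&=\E\|m(\Lambda)\|^2-\|m(\lambda)\|^2\\
&=\E\|m(\Lambda)-m(\lambda)\|^2.
\end{split}
\end{equation}
Let $\pi(d)=\prod_{l=k}^{d}(1-l^{-2})$, where an empty product equals one. This sequence is nonincreasing, and
\begin{equation*}
\pi(n-1)=\frac{(k-1)n}{k(n-1)}=1-\rho_k^2.
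\end{equation*}
It suffices to construct $\Lambda$ with $\E\Lambda=\lambda$ and
\begin{equation*}
\E V(\Lambda)\geq\pi(\min\{s-1,n-1\})V(\lambda),
\end{equation*}
where $s$ is the size of the support of $\lambda$. We use induction on $s$. For $s\leq k$, take $\Lambda=\lambda$. Otherwise, discard the indices outside the support and distinguish two cases.

If the points $b_i$ are affinely dependent, choose $\nu\neq0$ with $\sum_i\nu_i=0$ and $\sum_i\nu_ib_i=0$. Move from $\lambda$ in each of the directions $\pm\nu$ until an entry vanishes. This writes $\lambda$ as a convex combination of two probability vectors with smaller supports and the same mean. By \eqref{eq:var}, the expected value of $V$ is unchanged. Apply the induction hypothesis to both vectors.

If the points are affinely independent, they span a simplex of dimension $d=s-1$, where $k\leq d\leq n-1$, and $m=m(\lambda)$ lies in its relative interior. Let $y_i$ be the gradient of the $i$th barycentric coordinate within the affine hull. Then $\sum_iy_i=0$ and $y_i^T(b_i-m)=1-\lambda_i$. Summing the latter identities and applying the Cauchy--Schwarz inequality gives
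\begin{equation}\label{eq:cs}
d^2\leq V(\lambda)\sum_i\|y_i\|^2/\lambda_i.
\end{equation}
The ray $m-ty_i$, $t\geq0$, leaves the simplex at some $t_i$ with $0<t_i\leq\lambda_i/\|y_i\|^2$. Select the exit point $m-t_iy_i$ with probability proportional to $1/t_i$, and let $\Lambda_1$ be its vector of barycentric coordinates. The selected point has mean $m$, so $\E\Lambda_1=\lambda$. By \eqref{eq:cs},
\begin{equation*}
\begin{split}
\E\|m(\Lambda_1)-m\|^2&=\frac{\sum_it_i\|y_i\|^2}{\sum_i1/t_i}\\
&\leq\frac{1}{\sum_i\|y_i\|^2/\lambda_i}\leq\frac{V(\lambda)}{d^2}.
\end{split}
\end{equation*}
Hence $\E V(\Lambda_1)\geq(1-d^{-2})V(\lambda)$. Each value of $\Lambda_1$ has at most $d$ nonzero entries. Applying the induction hypothesis to these values gives the factor $\pi(d-1)(1-d^{-2})=\pi(d)$.
\end{Proof}

\subsection{Proof of Proposition \ref{prop:dynamic}}\label{app:dynamic}

\begin{Proof}
Choose $h\in(0,1/\gamma)$ so small that
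\begin{equation}\label{eq:small}
nh^2+(1-(\gamma-\theta)h)^2<1.
\end{equation}
Let $\G=[-h,h]^{n-1}\times[-h,0]$ and $\D=[-5,5]^n$. Place two attackers at heights $h$ and $4$ above the origin, and let the defenders be a flanking pair for the first attacker. By Lemma \ref{lem:flank}, this attacker can be served, but only by both defenders. Thus $\Gamma(\sigma)=1$.

Now let both defenders drive to the origin at speed $\gamma$ and stop there. No attacker can reach $\G$ before time $h$. From that time on, the defenders are at $\pm xe$ with $0\leq x\leq1-(\gamma-\theta)h$. The squared distance from $q\in\G$ to the nearer one is at most $\|q\|^2+x^2$, which is less than one by \eqref{eq:small}. So no attacker enters $\G$ while both defenders are present. From time $2$ on, each remaining defender is at the origin and its capture region contains $\G$.

The second attacker can neither be captured nor reach $\G$ before time $3$. If the first capture precedes time $2$, it therefore removes the first attacker, and the other defender is in place before the second attacker arrives. If it occurs later, the other defender is already in place. No attacker ever enters $\G$, so $W=2$.
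\end{Proof}

\subsection{Proof of Proposition \ref{prop:real}}\label{app:real}

\begin{Proof}
Let the variables be $t=1,\ldots,T$ and the clauses be $l=1,\ldots,S$. Set
\begin{gather*}
K=36,\quad L=6T+3,\quad X=2K^SL,\\
h=\frac{1}{9\gamma K^SX},\quad d_l=\frac{K^{2l}L^2}{X},\quad H_l=\frac{4d_l}{\gamma K^l}.
\end{gather*}
Then $d_l\leq X/4$, $\gamma H_l\leq2L\leq X/36$ and $\theta h<\gamma h<1/3$. Take $\G=[-X,X]^{n-1}\times[-2X,0]$ and $\D=[-3X,3X]^n$. We specify positions by their first and last coordinates, all others being zero.
\begin{itemize}
\item The \textit{upper attackers} are $A_t$ at $(6t,h)$ and $B_t^\pm$ at $(6t\pm(2+\theta h),h)$. Their first coordinates lie in $[0,L]$ and differ pairwise by at least $1$.
\item The defenders $U_t^\pm$ form a flanking pair for $A_t$, at $(6t\pm(1+\theta h),0)$.
\item The attacker $C_l$ is at $(-K^lL,-2X-H_l)$.
\item A link attached to $C_l$ and to the upper attacker at $(x,h)$ has radius $R_l=X-d_l/2$, position $(x,-R_l)$ and speed $\gamma K^l$.
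\end{itemize}
These numbers have polynomial bit length, and \eqref{eq:ratio} holds. Every foot lies far enough inside its facet for Lemma \ref{lem:flank} to apply. The capture balls of the links lie between heights $-2X$ and $0$, while all attackers lie outside that slab. Each $U_t^\pm$ is at distance greater than $1$ from every attacker. Thus all attackers are active. We now examine every defender-attacker combination.

\textit{Flanking defenders.} The gap from $U_t^\pm$ to $B_t^\pm$ is zero, so this defender alone is feasible for $B_t^\pm$ by Lemma \ref{lem:foot}. Its gap to any upper attacker other than $A_t$ and $B_t^\pm$ is at least $2-2\theta h\geq3\gamma h$. Its gap to $C_l$ is at least $2X-1\geq3\gamma H_l$. It is therefore remote from all these attackers.

\textit{Links and upper attackers.} A link has gap zero to its own upper attacker, so it alone is feasible for that attacker. Its gap to any other upper attacker is at least
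\begin{equation*}
\sqrt{1+R_l^2}-R_l\geq\frac{1}{3X}\geq3\gamma K^lh,
\end{equation*}
so it is remote from the others.

\textit{Links and clause attackers.} Consider the link at $(x,-R_l)$ and the attacker $C_{l'}$. Put $\xi=x+K^{l'}L$ and $Y=X+d_l/2$. Their gap is
\begin{equation*}
\Delta=\sqrt{\xi^2+Y^2}-R_l=d_l+\frac{\xi^2}{\sqrt{\xi^2+Y^2}+Y}.
\end{equation*}
Here $Xd_{l'}\leq\xi^2\leq4Xd_{l'}\leq X^2$ and $X\leq Y\leq9X/8$. The denominator thus lies in $[2X,3X]$, and
\begin{equation*}
d_l+d_{l'}/3\leq\Delta\leq d_l+2d_{l'}.
\end{equation*}
If $l'=l$, then
\begin{equation*}
\Delta\leq\tfrac34\gamma K^lH_l<\sqrt{(\gamma K^l)^2-1}\,H_l,
\end{equation*}
so the link alone is feasible for $C_l$ by Lemma \ref{lem:foot}. If $l'\neq l$, then
\begin{equation*}
3\gamma K^lH_{l'}=12\sqrt{d_ld_{l'}}\leq\frac{12}{K}\max\{d_l,d_{l'}\}\leq\Delta,
\end{equation*}
so the link is remote from $C_{l'}$.

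All singletons listed in the proposition are therefore feasible, and the pair $\{U_t^+,U_t^-\}$ is feasible for $A_t$ by Lemma \ref{lem:flank}. A coalition that contains none of the sets listed for an attacker consists of remote defenders and at most one member of a flanking pair. By the same lemma, it is not $\sigma$-feasible. Since feasibility implies $\sigma$-feasibility, the two notions coincide.
\end{Proof}

\subsection{Proof of Proposition \ref{prop:identical}}\label{app:identical}

\begin{Proof}
Satisfiability is NP-complete for regular formulas whose clauses have two or three literals and whose variable-clause incidence graph is planar \cite{dahlhaus}. A planar graph of maximum degree at most four can be drawn in polynomial time on a grid of polynomial size, with vertices at grid points and edges as internally disjoint grid paths \cite{tt}. We transmit truth values along these paths by orienting their edges, as in constraint logic \cite{hd}.

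Draw the incidence graph and refine the grid by a factor of four. We first arrange that the two positive paths leave each variable in opposite directions. If they do not, we may assume by symmetry that the variable is at $(0,0)$, its negative path leaves westward, and its positive paths leave northward and eastward. Replace the first edge of the eastward path by the detour through $(0,-1)$ and $(1,-1)$ to $(1,0)$. The two new points are unused because of the refinement.

Scale the grid edges to length $2$, and place the drawing well inside the top facet of a large cube $\G$, itself inside a larger cube $\D$. Put a defender of speed $\gamma$ and radius $1$ at the midpoint of every used grid edge. Let $H=1/(3\gamma)$ and $h=H^2/(2\gamma)$. Put an attacker of unit speed at distance $h$ above each variable point, and at distance $H$ above every other used grid point. Finally, move the two defenders on the positive edges at each variable away from it by $\theta h<H^2/2\leq1/18$. They now form a flanking pair for its attacker.

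The only feet at distance less than $1$ from a defender are those toward which a defender was moved. Since $(1-\theta h)^2+H^2>1$, all attackers are active. If the edge of a defender is not incident to the foot of an attacker, their gap is at least
\begin{equation*}
\sqrt5-1-\theta h>1=3\gamma H\geq3\gamma h,
\end{equation*}
so the defender is remote. By Lemmas \ref{lem:foot} and \ref{lem:flank}, the following conditions characterize both feasibility and $\sigma$-feasibility. A variable attacker needs the defender on its negative edge or both defenders on its positive edges. Any other attacker needs one defender on an incident edge.

A path with $s$ edges has $s$ defenders and $s-1$ interior attackers. If all of these attackers are served, at most one of the two end defenders remains for the attackers at the ends. Either one can be left over.

Given a satisfying assignment, leave an end defender to the clause on each path of a true literal, and to the variable on every other path. This serves all attackers, so $\Gamma(1)=M$. Conversely, take a $\sigma$-allocation that serves all attackers. Declare a variable true if its attacker holds the defender on its negative edge. Otherwise it holds both defenders on its positive edges, and we declare it false. On the path of every false literal, the variable attacker holds its end defender, so the clause attacker cannot. Since each clause attacker is served, each clause contains a true literal.
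\end{Proof}

\end{document}
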